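# Dimension-Free and Optimal Estimation of Additive Interpretability under SHAP

Claude

*Autonomous unpublished manuscript*

## Abstract

The additive interpretability of a prediction is the largest coefficient of determination that an additive explanation can attain under the Shapley coalition distribution. Recent work estimates it from $O(\sqrt d\log d)$ model evaluations for $d$ features, at fixed accuracy, confidence and output kurtosis. We remove the dependence on $d$. For outputs with kurtosis at most $\kappa$, a nonadaptive estimator based on randomly grouping the features attains error $\epsilon$ with probability $1-\tau$ from $O(\kappa\epsilon^{-2}\log(1/\tau))$ evaluations. We prove a matching lower bound for all adaptive estimators, valid once $d$ exceeds a constant multiple of $\log^2(\kappa/(\epsilon\tau))$. We also determine the minimax error under independent Shapley sampling, the design used previously. In the worst dimension, that design requires $\exp(\Theta(\kappa/\epsilon^2))$ evaluations, so correlating the coalitions gives an exponential saving.

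## 1 Introduction

Methods such as SHAP (Lundberg & Lee (2017)) summarize a prediction by one number per feature. The summary is faithful only when the model responds to feature removal in a nearly additive way. Anonymous (2027) measures this by *additive interpretability*, the best coefficient of determination $R^2_{\max}$ available to an additive function, and proposes checking it before any attribution is computed.

That work applies the estimator of Kong & Valiant (2018) to independent coalitions from the Shapley distribution. For bounded output kurtosis, its main theorem gives error $\epsilon$ with probability $1-\tau$ from

$$O\left(\frac{\sqrt d\log d}{\tau\epsilon}+\frac{\log^2d}{\tau^2\epsilon^2}\right)$$

evaluations. An explainer, however, is free to choose its coalitions. This raises a question: *must the cost of checking additivity grow with the number of features at all?*

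We show that it need not. If the output has kurtosis at most $\kappa$, then

$$O\left(\frac{\kappa}{\epsilon^2}\log\frac1\tau\right)$$

evaluations suffice in every dimension (Theorem 1). The estimator assigns features to random groups and includes features of the same group in a correlated way. Grouping turns the Shapley vector into a short sketch with almost the same norm, and this norm can be estimated cheaply. The main task is to show that interactions, of arbitrary order, barely contaminate the sketch.

Two further results complete the picture. The bound is optimal in $\kappa$, $\epsilon$ and $\tau$ simultaneously, even among adaptive estimators (Theorem 2). Moreover, no estimator based on independent Shapley samples can attain it. At small error and constant confidence, the optimal number of such samples is of order $\kappa/\epsilon^2+\sqrt{\kappa d\log d}/\epsilon$ (Theorem 3), which also improves the earlier bound within its own sampling model.

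## 2 Related Work

Our argument draws on two bodies of work. One concerns additive explanations and their computation. The other concerns estimating the size of the linear part of a function without learning it.

### 2.1 Assessing and Computing Additive Explanations

Hooker (2004) measures non-additivity through functional ANOVA, and Kumar et al. (2021) through Shapley residuals. The closest work is Anonymous (2027), whose definition and kurtosis assumption we adopt. Its analysis conditions on the coalition size to bound fourth moments, a step we also use. It considers only independent coalitions and gives no lower bound.

Shapley values have a least-squares description (Charnes et al. (1988)) and an integral description (Owen (1972)). General guarantees for estimating the whole vector use a number of evaluations at least linear in $d$ (Musco & Witter (2025); Li et al. (2026)). From this literature we borrow the distribution that gives size $s$ weight proportional to $1/\sqrt{s(d-s)}$ (Li & Yu (2024); Chen et al. (2025); Li et al. (2026)). We apply it to groups of features.

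### 2.2 Estimating the Size of a Linear Component

Dicker (2014) and Kong & Valiant (2018) estimate explained variance from about $\sqrt d$ independent samples. Their pairwise statistic is the last step of our estimator. Lower bounds for Gaussian regression appear in Ingster et al. (2010), whose second-moment method we follow for Theorem 3.

With chosen queries, Matulef et al. (2010) estimate the degree-one Fourier weight of a Boolean function from $\mathrm{poly}(1/\epsilon)$ correlated pairs. De et al. (2019) use related estimates in Gaussian space. The principle that weak correlation suppresses higher degrees comes from this line of work. Those estimates concern a single product measure. The Shapley distribution mixes product measures with biases ranging from about $1/d$ to $1-1/d$, and its explained variance contains cross terms between all of them.

Random partitions of variables are standard in junta testing (Fischer et al. (2004)). Norm estimation by hashing is standard in streaming (Charikar et al. (2004); Thorup & Zhang (2004)). Our contribution is to realize such a sketch of the Shapley vector through evaluations of a nonlinear model, with no logarithmic loss.

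## 3 Additive Interpretability

Fix a model, an input with $d\ge3$ features, and a masking rule. Let $y(z)\in\mathbb R$ be the output on the coalition $z\in\{0,1\}^d$. Call $z$ *nontrivial* if $0<|z|<d$, and put

$$H=\sum_{s=1}^{d-1}\frac1s,\qquad v(a)=a(1-a).$$

The Shapley distribution $p$ chooses a size $s\in\{1,\dots,d-1\}$ with probability $1/(2Hd\,v(s/d))$, and then a uniform coalition of that size. Let $V=\mathrm{Var}_p[y]$, and let $\mathcal H$ be the space of affine functions of $z$.

**Definition 1** (Additive interpretability; Anonymous (2027)). *For $V>0$,*

$$R^2_{\max}=1-\frac1V\min_{g\in\mathcal H}\mathbb E_p[(y-g)^2].$$

We study the class

$$\mathcal Y_\kappa=\left\{y:\ V>0,\ \ \mathbb E_p[(y-\mathbb E_py)^4]\le\kappa V^2\right\}.$$

An estimator accesses $y$ only by evaluating it, and knows neither its mean nor its variance. It is *nonadaptive* if it chooses all coalitions before seeing any output.

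Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. In any dimension, $P$ is the orthogonal projection onto $\mathbf 1^\perp$, and $\bar w=Pw$.

## 4 Estimating Additive Interpretability by Random Grouping

We first isolate the high-dimensional part of $R^2_{\max}$, which is the squared norm of a Shapley vector. We then construct an estimator of this norm and bound its two sources of error. Balancing them gives the main result.

### 4.1 Reducing Additive Interpretability to a Shapley Norm

Let $\mu_a$ be the law of $d$ independent Bernoulli$(a)$ variables. For a nontrivial $z$ of size $s$, the beta integral gives $2Hp(z)=\int_0^1a^{s-1}(1-a)^{d-s-1}da$. Hence every function $G$ vanishing on the two trivial coalitions satisfies

$$\int_0^1\mathbb E_{\mu_a}[G]\,\frac{da}{v(a)}=2H\,\mathbb E_p[G].\tag{1}$$

Set $\tilde y=y-\mathbb E_py$ on nontrivial coalitions and $\tilde y=0$ on trivial ones. Let $F$ be the multilinear extension of $\tilde y$. Thus $F(x)$ is the mean of $\tilde y(z)$ when the $z_i$ are independent Bernoulli$(x_i)$ variables. By Owen's formula, the Shapley vector of $\tilde y$ is

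$$\phi=\int_0^1\nabla F(a\mathbf 1)\,da.$$

Let $\ell(z)$ be $|z|$ standardized to mean zero and variance one under $p$. The next statement is a form of the classical least-squares description of Shapley values, derived in Appendix A.2.

**Proposition 1** (Decomposition). *We have $R^2_{\max}=(S_\parallel+S_\perp)/V$, where*

$$S_\parallel=(\mathbb E_p[\ell\tilde y])^2,\qquad S_\perp=\frac{\|\phi\|^2}{2H}.$$

*Moreover, $\phi=2H\,\mathbb E_p[\tilde y\bar z]$ and $|\ell|\le3$.*

The quantities $S_\parallel$ and $V$ are determined by scalar averages. The difficulty lies in $S_\perp$.

### 4.2 Estimating the Shapley Norm

Given a batch size $n\ge2$, define

$$D=\min\{d,\lceil nH\rceil\},\qquad v_t=v(t/D),\qquad A=\frac1D\sum_{t=1}^{D-1}v_t^{-1/2},\qquad I_t=\left[\frac{t-1/2}{D},\frac{t+1/2}{D}\right].$$

Note that $D\ge3$. If $D=d$, put $\gamma=1$. If $D<d$, put $\gamma=2(D-1)/D$ and draw independent uniform group labels $h(1),\dots,h(d)\in\{1,\dots,D\}$. Keeping these labels fixed, repeat the following steps independently $n$ times.

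1. Draw $t\in\{1,\dots,D-1\}$ with probability $1/(AD\sqrt{v_t})$. Draw $w\in\{0,1\}^D$ uniformly subject to $|w|=t$.
2. If $D=d$, set $z=w$. Otherwise draw $a$ uniformly from $I_t$, and draw the coordinates of $z$ independently with
$$\Pr(z_i=1)=a+\tfrac12\bar w_{h(i)}.$$
3. Draw an independent $z'\sim p$. Set $Y=y(z)-y(z')$ if $z$ is nontrivial, and $Y=0$ otherwise.
4. Record the vector
$$X=\frac{\gamma A}{\sqrt{2Hv_t}}\,Y\bar w\in\mathbb R^D.$$

The probabilities in step 2 lie in $[0,1]$, because $a\ge t/(2D)$ and $1-a\ge(D-t)/(2D)$. From the recorded vectors, form

$$\widehat S_\perp=\binom n2^{-1}\sum_{i<j}\langle X_i,X_j\rangle.$$

For the scalar quantities, draw $n$ further pairs $(z_j,z_j')$ of independent coalitions from $p$, and set

$$\widehat S_\parallel=\Big(\frac1n\sum_j\ell(z_j)\big(y(z_j)-y(z'_j)\big)\Big)^2,\qquad \widehat V=\frac1{2n}\sum_j\big(y(z_j)-y(z'_j)\big)^2.$$

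The batch estimate $\widehat R^2$ is $(\widehat S_\parallel+\widehat S_\perp)/\widehat V$ clipped to $[0,1]$, with value zero if $\widehat V=0$. It is nonadaptive, uses at most $4n$ evaluations, and does not use $\kappa$.

### 4.3 Moment Bounds under Grouped Sampling

Put $\theta=\mathbb E[X\mid h]$, where the conditioning is vacuous if $D=d$. Given $h$, the statistic $\widehat S_\perp$ is unbiased for $\|\theta\|^2$.

To compare $\|\theta\|^2$ with $S_\perp$, we expand $F$ around $a\mathbf 1$. The linear term produces a hashed copy of $\phi$. An interaction of order $k\ge2$ contributes through the $(k+1)$-st moment of the correlation between two random sets of groups. These moments are small uniformly in $k$. Appendices A.3 and A.4 give the full argument.

**Lemma 1** (Grouping preserves the Shapley norm). *If $D=d$, then $\|\theta\|^2=S_\perp$. If $D<d$, then*

$$\mathbb E\big|\|\theta\|^2-S_\perp\big|\le26\,V\sqrt{H/D}.$$

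For the sampling error, we condition on $t$ and bound the operator and Frobenius norms of $\mathbb E[XX^\top\mid h]$ separately. The calculation is in Appendix A.5.

**Lemma 2** (Sampling error). *For $y\in\mathcal Y_\kappa$,*

$$\mathbb E\big[(\widehat S_\perp-\|\theta\|^2)^2\big]\le C\kappa V^2\left(\frac1n+\frac{D}{Hn^2}\right).$$

Both bounds depend on the dimension only through $D/H$. Lemma 1 asks for a factor $H$ more groups than an ordinary sketch would need, and Lemma 2 allows exactly that factor. This is why no $\log d$ remains.

### 4.4 Estimation Error and Evaluation Complexity

**Theorem 1** (Dimension-free estimation error). *For all $d\ge3$, $n\ge2$, $\kappa\ge1$ and $y\in\mathcal Y_\kappa$,*

$$\mathbb E\big|\widehat R^2-R^2_{\max}\big|\le C\sqrt{\kappa/n}.$$

*For $0<\tau\le1/2$, the median of $2\lceil4\log(1/\tau)\rceil+1$ independent batch estimates has error at most $4C\sqrt{\kappa/n}$ with probability at least $1-\tau$.*

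The proof is in Appendix A.6. Taking $n$ of order $\kappa/\epsilon^2$ gives the evaluation complexity.

**Corollary 1** (Evaluation complexity). *For $0<\epsilon\le1$ and in every dimension, additive interpretability can be estimated on $\mathcal Y_\kappa$ to error $\epsilon$, with probability at least $1-\tau$, from*

$$O\left(\frac{\kappa}{\epsilon^2}\log\frac1\tau\right)$$

*nonadaptive model evaluations.*

## 5 Optimality

We compare Corollary 1 first with every possible estimator, and then with estimators restricted to independent Shapley samples.

### 5.1 Comparison with Adaptive Estimators

The hard instances add rare spikes of height $\sqrt\kappa$ to the additive function $\ell$. Their additive interpretability is governed by the frequency of the spikes. The locations are random, so adaptivity does not help to find them. The proof is in Appendix B.2.

**Theorem 2** (Matching lower bound). *Let $\kappa\ge3$, $0<\epsilon\le c$, $0<\tau\le1/10$ and $d\ge C\log^2(\kappa/(\epsilon\tau))$. Suppose a randomized adaptive estimator makes at most $N$ evaluations and, for every $y\in\mathcal Y_\kappa$, has error at most $\epsilon$ with probability at least $1-\tau$. Then*

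$$N\ge c\,\frac{\kappa}{\epsilon^2}\log\frac1\tau.$$

Some condition on $d$ is necessary, since $2^d$ evaluations determine $y$.

### 5.2 Scaling with Dimension under Independent Sampling

Let $\mathcal E(n,d,\kappa)$ be the minimax expected absolute error over $\mathcal Y_\kappa$ for estimators that observe only $n$ independent pairs $(z,y(z))$ with $z\sim p$.

**Theorem 3** (Minimax error under independent sampling). *For $d\ge C$, $3\le\kappa\le H$ and $1\le n\le2^{c\sqrt d}$,*

$$\mathcal E(n,d,\kappa)=\Theta\left(\min\left\{1,\sqrt{\frac\kappa n}\right\}+\sqrt{\frac\kappa H}\,\min\left\{1,\frac{H\sqrt d}{n}\right\}\right).$$

*The upper bound holds for all $d\ge3$, $\kappa\ge1$ and $n\ge1$.*

The proof is in Appendices B.3 and B.4. Within the range of the theorem, an expected error $\epsilon\le c\sqrt{\kappa/\log d}$ therefore takes

$$\Theta\left(\frac{\kappa}{\epsilon^2}+\frac{\sqrt{\kappa d\log d}}{\epsilon}\right)$$

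independent samples. For $\epsilon\ge C\sqrt{\kappa/\log d}$, the term $S_\perp$ can be ignored and $O(\kappa/\epsilon^2)$ samples suffice.

**Corollary 2** (Exponential separation). *Let $\kappa\ge3$ and $0<\epsilon\le c$. The number of independent Shapley samples needed for expected error $\epsilon$, maximized over $d$, is $\exp(\Theta(\kappa/\epsilon^2))$. With chosen coalitions it is $\Theta(\kappa/\epsilon^2)$.*

*Proof.* If $H\ge C\kappa/\epsilon^2$, then $O(\kappa/\epsilon^2)$ independent samples suffice. Otherwise $d\le e^H\le\exp(C\kappa/\epsilon^2)$, and $O(\kappa/\epsilon^2+\sqrt{\kappa dH}/\epsilon)$ samples suffice. For the lower bound, take $d=\lceil\exp(c'\kappa/\epsilon^2)\rceil$ with $c'$ a small constant. For small enough $\epsilon$, Theorem 3 applies and gives error greater than $\epsilon$ for all $n\le H\sqrt d$. The last claim follows from Theorems 1 and 2 and Markov's inequality. ∎

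## 6 Discussion

Theorem 1 estimates additive interpretability at the rate $\sqrt{\kappa/n}$ at which the sample variance estimates $V$ in relative terms. The dimension affects the work of generating masks, but it affects the number of evaluations only through $\kappa$.

The kurtosis can itself grow with $d$. For example, $y=z_1-z_2$ has kurtosis $H$. Corollary 1 then gives a logarithmic number of evaluations, and Theorem 2 shows that the linear dependence on $\kappa$ cannot be improved over the class $\mathcal Y_\kappa$.

Our results are theoretical and the constants are not optimized. We have not measured the dimension at which grouping overtakes independent sampling on trained models. The exact complexity below the dimension threshold of Theorem 2 remains open, as does the rate under independent sampling when $\kappa>H$.

## 7 Conclusion

Random grouping reduces the cost of estimating additive interpretability under SHAP to $O(\kappa\epsilon^{-2}\log(1/\tau))$ evaluations, whatever the number of features. Outside very small dimensions, no adaptive method improves this rate. Independent Shapley sampling can require exponentially more evaluations.

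## A Bounding the Error of the Grouped Estimator

We first record moments of uniform subsets and prove Proposition 1. We then treat the linear and nonlinear parts of $\theta$, bound the sampling variance, and combine the estimates. By rescaling $y$, we assume $V=1$ throughout this appendix.

### A.1 Moments of a Uniform Subset

**Lemma 3** (Fixed-size moments). *Let $D\ge3$ and $1\le t<D$. Put $v=v(t/D)$ and $\lambda=Dv/(D-1)$. Let $w,w'\in\{0,1\}^D$ be independent and uniform of size $t$.*

*(a) $\mathbb E\bar w=0$ and $\mathbb E[\bar w\bar w^\top]=\lambda P$.*

*(b) For $u\in\mathbb R^D$, $\ \mathbb E\langle\bar w,u\rangle^4\le2v\|Pu\|_4^4+12v^2\|Pu\|^4\le5v\|u\|^4$.*

*(c) The correlation $\rho=\langle\bar w,\bar w'\rangle/(Dv)$ satisfies $|\mathbb E\rho^k|\le7/(D^2v)$ for every integer $k\ge3$.*

*(d) If $Y$ is jointly distributed with $w$ and $m=\mathbb EY^4$, then*

$$\|\mathbb E[Y^2\bar w\bar w^\top]\|_{\rm op}\le\sqrt{5vm},\qquad\|\mathbb E[Y^2\bar w\bar w^\top]\|_F\le v\sqrt{2Dm}.$$

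*Proof.* (a) This follows from permutation symmetry, $\bar w\perp\mathbf 1$, and $\|\bar w\|^2=Dv$.

(b) Complementing $w$ changes the sign of $\bar w$, so assume $t\le D/2$. Then $t/D\le2v$. The variable $\langle\bar w,u\rangle=\langle w,Pu\rangle$ is a sum of $t$ draws without replacement from a centered population. The mean of a continuous convex function of such a sum is at most its value under sampling with replacement (Hoeffding (1963), Theorem 4). The fourth moment is therefore at most

$$\frac tD\|Pu\|_4^4+3\frac{t^2}{D^2}\|Pu\|^4.$$

This gives the first inequality, and $v\le1/4$ gives the second.

(c) Let $q_j$ be the probability that $j$ specified coordinates of $w$ all equal one. For $u\perp\mathbf 1$, expanding the cube gives

$$\mathbb E\langle w,u\rangle^3=(q_1-3q_2+2q_3)\sum_ju_j^3=\frac{t(D-t)(D-2t)}{D(D-1)(D-2)}\sum_ju_j^3.$$

For $u=\bar w'$, the last sum is $Dv(1-2t/D)$. Hence

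$$0\le\mathbb E\rho^3=\frac{(1-2t/D)^2}{(D-1)(D-2)v}\le\frac{9}{2D^2v}.$$

Next, (b) together with $\|\bar w'\|_4^4\le Dv$ and $Dv\ge1/2$ gives

$$\mathbb E\rho^4\le\frac2{D^3v^2}+\frac{12}{D^2}\le\frac7{D^2v}.$$

Since $|\rho|\le1$, this also bounds all higher moments.

(d) The operator bound follows from Cauchy–Schwarz and (b). For an independent copy $(Y',w')$ of $(Y,w)$, the squared Frobenius norm is

$$\mathbb E[Y^2Y'^2\langle\bar w,\bar w'\rangle^2]\le\mathbb E[Y^4\langle\bar w,\bar w'\rangle^2]=m\lambda Dv\le2Dv^2m.$$

Here we used $2Y^2Y'^2\le Y^4+Y'^4$, symmetry, and (a). ∎

For the estimator's value of $D$, write $\lambda_t=Dv_t/(D-1)$. We also need

$$A\le\pi,\qquad\sum_{t=1}^{D-1}\frac1{Dv_t}\le2H,\qquad\int_{I_t}v(a)\,da\le\frac{v_t}D,\qquad\frac12\le\frac{v(a)}{v_t}\le\frac32\quad(a\in I_t).\tag{2}$$

The first bound follows from convexity of $v^{-1/2}$ on each $I_t$ and $\int_0^1v^{-1/2}=\pi$. The second follows from $1/(Dv_t)=1/t+1/(D-t)$ and $D\le d$. The third follows from concavity of $v$. For the fourth, the ratios $a/(t/D)$ and $(1-a)/(1-t/D)$ lie in $[1/2,3/2]$ on opposite sides of $1$.

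### A.2 Decomposition of the Explained Variance

By Lemma 3(a) in dimension $d$, the vector $\bar z$ has mean zero given $|z|$, and

$$\mathbb E_p[\bar z\bar z^\top]=\sum_{s=1}^{d-1}\frac{1}{2Hd\,v(s/d)}\cdot\frac{d\,v(s/d)}{d-1}\,P=\frac P{2H}.\tag{3}$$

Thus $\mathcal H$ is the orthogonal sum in $L^2(p)$ of the constants, the span of $\ell$, and the functions $\langle u,\bar z\rangle$. The explained variance is therefore $S_\parallel+2H\|\mathbb E_p[\tilde y\bar z]\|^2$.

Multilinearity gives the exact expansion

$$F(a\mathbf 1+x)=\sum_{T\subseteq\{1,\dots,d\}}\partial_TF(a\mathbf 1)\prod_{i\in T}x_i.\tag{4}$$

For $x=z-a\mathbf 1$, these products are orthogonal under $\mu_a$. Consequently $\nabla F(a\mathbf 1)=\mathbb E_{\mu_a}[\tilde y\,(z-a\mathbf 1)]/v(a)$, and

$$\sigma^2(a):=\mathbb E_{\mu_a}[\tilde y^2]=\sum_T\big(\partial_TF(a\mathbf 1)\big)^2v(a)^{|T|}.\tag{5}$$

By (1), $P\phi=2H\,\mathbb E_p[\tilde y\bar z]$. Also $\langle\mathbf 1,\phi\rangle=F(\mathbf 1)-F(\mathbf 0)=0$, so $P\phi=\phi$. This proves the identities in Proposition 1.

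Finally, $\ell=(2|z|/d-1)/\sqrt\nu$, where

$$\nu=1-4\,\mathbb E_p[v(|z|/d)]=1-\frac{2(d-1)}{dH}.$$

We have $\nu\ge1/9$, by direct calculation for $d=3,4,5$ and by $H\ge9/4$ for $d\ge6$. Hence $|\ell|\le3$, which completes the proof of Proposition 1. For $d\ge32$ we have $H\ge4$, and so $\ell^2\le2$.

For later use, (1) and (5) give

$$\|\nabla F(a\mathbf 1)\|^2\le\frac{\sigma^2(a)}{v(a)},\qquad\int_0^1\frac{\sigma^2(a)}{v(a)}\,da=2H.\tag{6}$$

### A.3 The Linear Part of the Sketch

Averaging over $z'$ turns $Y$ into $\tilde y(z)$. If $D=d$, this gives

$$\sqrt{2H}\,\theta=\sum_t\frac1{dv_t}\mathbb E[\tilde y\bar z\mid |z|=t]=\phi,$$

which is the first claim of Lemma 1.

Suppose now that $D<d$, and write $(\bar w\circ h)_i=\bar w_{h(i)}$. Since $\gamma/v_t=2/\lambda_t$,

$$\sqrt{2H}\,\theta=\sum_t\int_{I_t}\frac2{\lambda_t}\,\mathbb E_w\left[F\big(a\mathbf 1+\tfrac12\bar w\circ h\big)\,\bar w\right]da,\tag{7}$$

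where $w$ is uniform of size $t$ in the $t$-th term. Define

$$\phi^\circ=\int_{1/(2D)}^{1-1/(2D)}\nabla F(a\mathbf 1)\,da,\qquad(J_hx)_j=\sum_{i:\,h(i)=j}x_i.$$

Insert (4) into (7). By Lemma 3(a), the constant term vanishes and the linear terms sum to $L=PJ_h\phi^\circ$. Thus

$$\sqrt{2H}\,\theta=L+W,$$

where $W$ collects the terms with $|T|\ge2$.

By (6) and Cauchy–Schwarz, both $\|\phi\|^2$ and $\|\phi^\circ\|^2$ are at most $2H$, while $\|\phi-\phi^\circ\|^2\le2H/D$. Therefore

$$\big|\|\phi\|^2-\|\phi^\circ\|^2\big|\le4H/\sqrt D.\tag{8}$$

Next,

$$\|L\|^2=\Big(1-\frac1D\Big)\|\phi^\circ\|^2+2\sum_{i<j}\phi_i^\circ\phi_j^\circ\Big(\mathbb 1[h(i)=h(j)]-\frac1D\Big).$$

The centered indicators are pairwise uncorrelated and have variance at most $1/D$. The second term thus has mean zero and variance at most $2\|\phi^\circ\|^4/D$. It follows that

$$\mathbb E\|L\|^2\le2H,\qquad\mathbb E\big|\|L\|^2-\|\phi^\circ\|^2\big|\le2H\Big(\frac1D+\sqrt{\frac2D}\Big)\le\frac{4H}{\sqrt D}.\tag{9}$$

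### A.4 Bounding the Interactions

We have $W=\sum_t\int_{I_t}W_a\,da$, where for $a\in I_t$

$$W_a=\frac2{\lambda_t}\sum_{|T|\ge2}2^{-|T|}\,\partial_TF(a\mathbf 1)\ \mathbb E_w\Big[\bar w\prod_{i\in T}\bar w_{h(i)}\Big].$$

Fix $w,w'$ of size $t$, with correlation $\rho$. Over the choice of $h$, the pairs $(\bar w_{h(i)},\bar w'_{h(i)})$ are independent across $i$. Both entries have mean zero, and their product has mean $v_t\rho$. Hence

$$\mathbb E_h\Big[\prod_{i\in T}\bar w_{h(i)}\prod_{i\in T'}\bar w'_{h(i)}\Big]=\mathbb 1[T=T']\,(v_t\rho)^{|T|}.$$

Writing $\|W_a\|^2$ as an expectation over independent $w,w'$, and using $\langle\bar w,\bar w'\rangle=Dv_t\rho$, we obtain

$$\mathbb E_h\|W_a\|^2=\frac{4Dv_t}{\lambda_t^2}\sum_{|T|\ge2}\big(\partial_TF(a\mathbf 1)\big)^2\Big(\frac{v_t}4\Big)^{|T|}\,\mathbb E\rho^{|T|+1}.$$

By (2), $(v_t/4)^{|T|}\le v(a)^{|T|}/4$ when $|T|\ge2$. Lemma 3(c), equation (5) and $\lambda_t\ge v_t$ now yield

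$$\mathbb E_h\|W_a\|^2\le\frac{7\sigma^2(a)}{Dv_t^2}.$$

Minkowski's inequality, followed by Cauchy–Schwarz, (2) and (6), gives

$$\mathbb E\|W\|^2\le\frac7D\Big(\sum_t\int_{I_t}\frac{\sigma(a)}{v_t}da\Big)^2\le\frac7D\Big(\int_0^1\frac{\sigma^2(a)}{v(a)}da\Big)\Big(\sum_t\int_{I_t}\frac{v(a)}{v_t^2}da\Big)\le\frac{28H^2}D.\tag{10}$$

Combine (8)–(10) with $\big|\|L+W\|^2-\|L\|^2\big|\le2\|L\|\|W\|+\|W\|^2$, and divide by $2H$:

$$\mathbb E\big|\|\theta\|^2-S_\perp\big|\le\frac4{\sqrt D}+2\sqrt{\frac{14H}D}+\frac{14H}D\le26\sqrt{\frac HD}.$$

The last step uses $1\le H\le D$. This proves Lemma 1. ∎

### A.5 Bounding the Sampling Variance

Consider $n\ge2$ independent copies of a vector $X$ with mean $\theta$ and second moment matrix $M$. Let $U$ be the average of their pairwise inner products. Terms with disjoint index pairs are independent. Terms sharing one index have covariance at most $\theta^\top M\theta$, and each term has variance at most $\|M\|_F^2$. Counting pairs gives the standard bound

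$$\mathrm{Var}(U)\le\frac4n\|\theta\|^2\|M\|_{\rm op}+\frac4{n^2}\|M\|_F^2.\tag{11}$$

We apply it conditionally on $h$. Put

$$m_t=\mathbb E[Y^4\mid h,t],\qquad K=\frac1{2H}\sum_t\frac{m_t}{Dv_t}.$$

We claim that $\mathbb EK\le12\kappa$. Let $G(z)=\mathbb E_{z'\sim p}(y(z)-y(z'))^4$ on nontrivial coalitions, and $G=0$ on trivial ones. Then $\mathbb E_pG\le2\kappa+6\le8\kappa$. If $D=d$, then $K=\mathbb E_pG$. If $D<d$, averaging over $h$ for fixed $a,w$ makes the $z_i$ independent Bernoulli$(a)$ variables. By (2) and (1),

$$\mathbb EK=\frac1{2H}\sum_t\int_{I_t}\frac{\mathbb E_{\mu_a}G}{v_t}\,da\le\frac32\,\mathbb E_pG\le12\kappa.$$

The conditional second moment matrix is

$$M=\frac{\gamma^2A}{2H}\sum_t\frac{\mathbb E[Y^2\bar w\bar w^\top\mid h,t]}{Dv_t^{3/2}},\qquad\text{with }\gamma^2A\le4\pi.$$

Given $h$ and $t$, the vector $w$ is uniform of size $t$. Lemma 3(d), Cauchy–Schwarz and (2) therefore give

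$$\|M\|_{\rm op}\le\frac{4\pi\sqrt5}{2H}\sum_t\frac{\sqrt{m_t}}{Dv_t}\le4\pi\sqrt{5K},$$

$$\|M\|_F\le\frac{4\pi\sqrt{2D}}{2H}\cdot\frac1D\sum_t\sqrt{\frac{m_t}{v_t}}\le\frac{4\pi\sqrt{2D}}{2H}\sqrt{2HK}=4\pi\sqrt{\frac{DK}H}.$$

Since $\theta\theta^\top\preceq M$, we have $\|\theta\|^2\le\|M\|_{\rm op}$. The right side of (11) is thus at most $CK(1/n+D/(Hn^2))$. Averaging over $h$ proves Lemma 2. ∎

### A.6 Proof of Theorem 1

We always have $D\le2nH$, and $D\ge nH$ whenever $D<d$. Lemmas 1 and 2 give

$$\mathbb E|\widehat S_\perp-S_\perp|\le C\sqrt{\kappa/n}.$$

The average inside $\widehat S_\parallel$ has mean $\mathbb E_p[\ell\tilde y]\in[-1,1]$ and variance at most $18/n$. Hence $\mathbb E|\widehat S_\parallel-S_\parallel|\le2\sqrt{18/n}+18/n$. The estimate $\widehat V$ has mean $1$ and variance at most $2\kappa/n$.

Write $S=S_\parallel+S_\perp=R^2_{\max}$ and $\widehat S=\widehat S_\parallel+\widehat S_\perp$. We claim that

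$$|\widehat R^2-S|\le|\widehat S-S|+|\widehat V-1|.\tag{12}$$

There are four cases.

- If $\widehat V=0$, the right side is at least $1$.
- If no clipping occurs, then $\widehat R^2-S=\widehat R^2(1-\widehat V)+(\widehat S-S)$.
- If $\widehat S>\widehat V>0$, the error is $1-S\le(1-\widehat V)+(\widehat S-S)$.
- If $\widehat S<0$, the error is $S\le S-\widehat S$.

Taking expectations in (12) proves the first assertion.

By Markov's inequality, a batch has error greater than $4C\sqrt{\kappa/n}$ with probability at most $1/4$. By Hoeffding's inequality, at least half of $k$ independent batches do so with probability at most $e^{-k/8}$. This is at most $\tau$ for the stated $k$. ∎

## B Proofs of Optimality

Both lower bounds perturb $\ell$ by a random function. We first describe the effect of a perturbation on $R^2_{\max}$, and then treat the two sampling models. Norms of functions are taken under $p$, and $\Pi$ is the orthogonal projection onto $\mathcal H$.

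### B.1 Perturbing an Additive Function

**Lemma 4** (Small perturbations). *Let $d\ge32$ and $\kappa\ge3$. Suppose that $b=\mathbb E_pe^2\le2\cdot10^{-5}$ and $\mathbb E_pe^4\le2\cdot10^{-5}\kappa$. Then $y=\ell+e$ belongs to $\mathcal Y_\kappa$. If also $|\mathbb E_pe|\le\zeta$ and $|\mathbb E_p[\ell e]|\le\zeta$ for some $\zeta\le1$, then*

$$\left|1-R^2_{\max}-\frac{b-\|\Pi e\|_2^2}{1+b}\right|\le\zeta.$$

*Proof.* Since $\ell^2\le2$, we have $\|\ell\|_4\le2^{1/4}\le0.904\,\kappa^{1/4}$. Therefore

$$\|y-\mathbb E_py\|_4\le\|\ell\|_4+\|e\|_4+\sqrt b\le0.98\,\kappa^{1/4},\qquad\sqrt V\ge1-\sqrt b\ge0.99.$$

This proves membership. Since $\ell\in\mathcal H$, we have $1-R^2_{\max}=(b-\|\Pi e\|_2^2)/V$. Moreover, $V=1+b+2\mathbb E_p[\ell e]-(\mathbb E_pe)^2$. Replacing $V$ by $1+b$ changes the ratio by at most $3b\zeta/V\le\zeta$. ∎

Now let $B$ be a set of nontrivial coalitions and $p_*=\max_{z\in B}p(z)$. Suppose that $e$ vanishes outside $B$, and that its values on $B$ are independent and centered with variance at most $\alpha^2$. For an orthonormal basis $g_0,\dots,g_d$ of $\mathcal H$,

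$$\mathbb E\|\Pi e\|_2^2=\sum_{j=0}^d\sum_{z\in B}p(z)^2g_j(z)^2\,\mathrm{Var}(e(z))\le(d+1)p_*\alpha^2.\tag{13}$$

We will use sets $B=\{z:k\le|z|\le d-k\}$ with $k\le d/2$. For these,

$$p(B)=\frac1H\sum_{s=k}^{d-k}\frac1s,\qquad p_*\le\binom dk^{-1}\le2^{-k}.\tag{14}$$

### B.2 Proof of Theorem 2

Take $k=\lceil\sqrt d\rceil$ in (14). Then $\beta=p(B)$ tends to $1/2$, so we may assume $\beta\ge1/4$. Let $\epsilon\le10^{-7}$, $b_0=10^{-5}$ and $b_1=b_0+10\epsilon$.

Under prior $j\in\{0,1\}$, set $y=\ell+e$, with $e=0$ outside $B$. Independently for each $z\in B$, let $e(z)$ be nonzero with probability $\eta_j=b_j/(\beta\kappa)\le1/2$. A nonzero value is $\pm\sqrt\kappa$ with a fair sign.

**Separation.** The random variable $b=\mathbb E_pe^2$ has mean $b_j$ and variance at most $\kappa p_*$. Each $e(z)$ has variance at most $1$. By Chebyshev's inequality, Markov's inequality and (13), the event

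$$|b-b_j|\le\epsilon\quad\text{and}\quad\|\Pi e\|_2\le\epsilon$$

fails with probability at most $(\kappa+d+1)2^{-\sqrt d}/\epsilon^2$. The assumption on $d$ makes this at most $\tau/2$.

On this event, Lemma 4 applies with $\zeta=\epsilon$, because $\mathbb E_pe^4=\kappa b$. Thus $y\in\mathcal Y_\kappa$, and $1-R^2_{\max}$ is within $3\epsilon$ of $b_j/(1+b_j)$. These two centers are more than $9\epsilon$ apart. The estimator therefore yields a test between the priors whose two error probabilities are each at most $3\tau/2$.

**Indistinguishability.** A repeated query, or a query outside $B$, has the same conditional answer under both priors. A new query in $B$ reveals a fresh independent value. The Kullback–Leibler divergence between its two laws is at most

$$\frac{(\eta_1-\eta_0)^2}{\eta_1(1-\eta_1)}\le\frac{C\epsilon^2}\kappa.$$

By the chain rule, the divergence between the two transcripts is at most $CN\epsilon^2/\kappa$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov (2009), Chapter 2). Hence

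$$\frac{CN\epsilon^2}\kappa\ge\log\frac1{6\tau}\ge\frac15\log\frac1\tau,$$

where the last step uses $\tau\le1/10$. ∎

### B.3 Upper Bound in Theorem 3

Assume $V=1$. We may also assume $n\ge4$, since the bound is trivial otherwise. By (6), two applications of Cauchy–Schwarz, the inequality $\sigma^4(a)\le\mathbb E_{\mu_a}\tilde y^4$, and (1),

$$\|\phi\|^2\le\Big(\int_0^1\frac\sigma{\sqrt v}\Big)^2\le\pi\int_0^1\frac{\sigma^2}{\sqrt v}\le\pi\Big(\int_0^1\frac{\sigma^4}v\Big)^{1/2}\le\pi\sqrt{2H\kappa}.$$

Thus

$$S_\perp\le\pi\sqrt{\kappa/(2H)}.\tag{15}$$

Split the sample into $\lfloor n/2\rfloor$ pairs $(z,z')$, and compute $\widehat S_\parallel$ and $\widehat V$ from these pairs as in Section 4.2. If $n<H\sqrt d$, take $\widehat S_\perp=0$, whose error is bounded by (15).

Otherwise let $\widehat S_\perp$ be the average pairwise inner product of the vectors $X=\sqrt{2H}\,Y\bar z$, where $Y=y(z)-y(z')$. By Proposition 1, $\|\mathbb EX\|^2=S_\perp$. With $m_s=\mathbb E[Y^4\mid|z|=s]$, Lemma 3(d) shows that $M=\mathbb E[XX^\top]$ satisfies

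$$\|M\|_{\rm op}\le\frac{\sqrt5}d\sum_s\sqrt{\frac{m_s}{v(s/d)}}\le\sqrt{10H\,\mathbb EY^4}\le\sqrt{80H\kappa}.$$

Also $\|M\|_F^2\le d\|M\|_{\rm op}^2$. Equations (11) and (15) now give

$$\mathbb E(\widehat S_\perp-S_\perp)^2\le C\Big(\frac\kappa n+\frac{\kappa dH}{n^2}\Big).$$

In both cases, (12) and the trivial error bound of $1$ finish the proof. ∎

### B.4 Lower Bound in Theorem 3

It suffices to bound $\mathcal E$ below by a constant multiple of each term separately.

For the first term, apply Theorem 2 with $\tau=1/10$ and $\epsilon=c'\min\{1,\sqrt{\kappa/n}\}$, where $c'$ is small. Its dimension condition holds because $\kappa\le H$, $n\le2^{c\sqrt d}$ and $d$ is large. Every estimator then has error greater than $\epsilon$ with probability greater than $1/10$ on some $y\in\mathcal Y_\kappa$. Thus $\mathcal E\ge\epsilon/10$.

The first term dominates the second when $n>dH$, so assume $n\le dH$. Below, $o(1)$ refers to $d\to\infty$, uniformly in $n$ and $\kappa$.

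**The priors.** Take $k=\lceil d/4\rceil$ in (14), and put $\beta=p(B)$. Then $H\beta\to\log3$, so $1/H\le\beta\le2/H$ for large $d$. Write $\mathbb E_B$ for expectation under $p$ conditioned on $B$. Set

$$b=10^{-5}\sqrt{\kappa/H},\qquad\alpha=\sqrt{b/\beta},\qquad\delta^2=\tfrac1{10}\min\{1,H\sqrt d/n\}.$$

We use functions $y=\ell+e$, where $e(z)=\alpha\xi_z$ on $B$ with $\xi_z\in\{-1,1\}$, and $e=0$ elsewhere. For every choice of signs, $\mathbb E_pe^2=b\le10^{-5}$ and $\mathbb E_pe^4=b^2/\beta\le10^{-10}\kappa$. Lemma 4 gives $y\in\mathcal Y_\kappa$.

Under prior 0, the signs are independent and fair. For prior 1, let $m=\lfloor d/2\rfloor$, draw $\Gamma\sim N(0,I_m)$, and define

$$r_j(z)=\frac{z_{2j-1}-z_{2j}}{\sqrt2}\quad(1\le j\le m),\qquad x(z)=\frac{\langle\Gamma,r(z)\rangle}{2\sqrt m},\qquad\psi_\Gamma(z)=\sin x(z).$$

Given $\Gamma$, draw the signs independently with means $\delta\psi_\Gamma(z)$.

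**Separation.** With probability $1-o(1)$, the number $\omega=\|\Gamma\|^2/(4m)$ lies in $[1/8,1/2]$. The $r_j$ are coordinates of $\bar z$ along orthonormal vectors in $\mathbf 1^\perp$, and $v(|z|/d)\ge3/16$ on $B$. Lemma 3(a,b) and the inequality $x\sin x\ge x^2-x^4/6$ give

$$\mathbb E_B[x\sin x]\ge\frac3{16}\Big(\omega-\frac56\omega^2\Big)\ge\frac\omega{10}.$$

The left side is at most $\sqrt\omega\,\|\mathbb E_B[r\psi_\Gamma]\|$. Hence $\|\mathbb E_B[r\psi_\Gamma]\|^2\ge1/800$.

Let $e_\Gamma=\alpha\delta\psi_\Gamma\mathbb 1_B$ be the conditional mean of $e$ under prior 1. By (3), the functions $\sqrt{2H}\,r_j$ are orthonormal members of $\mathcal H$. Therefore

$$\|\Pi e_\Gamma\|_2^2\ge\frac{2H\alpha^2\delta^2\beta^2}{800}\ge\frac{b\delta^2}{400}=:\Delta.$$

Swapping $z_{2j-1}$ with $z_{2j}$ for all $j$ preserves $p$ and $|z|$, and changes the sign of $e_\Gamma$. So $e_\Gamma$ is orthogonal to $1$ and $\ell$.

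We have $p_*\le2^{-d/4}$ and $\alpha^2\le H$. By (13), with probability $1-o(1)$, $\|\Pi e\|_2\le d^{-2}$ under prior 0 and $\|\Pi(e-e_\Gamma)\|_2\le d^{-2}$ under prior 1. Lemma 4 then gives, respectively,

$$1-R^2_{\max}=\frac b{1+b}+O(d^{-2})\qquad\text{and}\qquad1-R^2_{\max}\le\frac{b-\Delta}{1+b}+O(d^{-2}).$$

Since $n\le dH$, we have $\Delta\ge c/\sqrt{dH}$. Outside events of probability $o(1)$, the two priors thus place $R^2_{\max}$ in fixed intervals at distance at least $\Delta/2$.

**Indistinguishability.** A coalition in $B$ is sampled twice with probability at most $n^2p_*=o(1)$. Up to this error in total variation, we may give every observation in $B$ a fresh sign, independently given $\Gamma$. The likelihood ratio of one observation, given $\Gamma$, is then $1+\delta\xi\psi_\Gamma(z)\mathbb 1_B(z)$. For an independent copy $\Gamma'$ of $\Gamma$, the chi-squared divergence between the two sample laws satisfies

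$$1+\chi^2=\mathbb E(1+\beta\delta^2Q)^n\le\mathbb E\exp(n\beta\delta^2Q),\qquad Q=\mathbb E_B[\psi_\Gamma\psi_{\Gamma'}].$$

For fixed $\Gamma'$, the function $Q$ is odd in $\Gamma$, so it has mean zero. By Lemma 3(a), its derivative in any unit direction $u$ has absolute value at most

$$\frac{\mathbb E_B|\langle u,r\rangle|}{2\sqrt m}\le\frac1{\sqrt d}.$$

A centered $\Lambda$-Lipschitz function $Q$ of a standard Gaussian vector satisfies $\mathbb Ee^{sQ}\le e^{s^2\Lambda^2/2}$ for all real $s$ (Boucheron et al. (2013), Theorem 5.5). Since $n\beta\delta^2\le\sqrt d/5$, we obtain $\chi^2\le e^{1/50}-1$. The total variation distance between the original sample laws is therefore at most $\frac12\sqrt{\chi^2}+o(1)\le0.1+o(1)$.

Threshold any estimator halfway between the two intervals. The two error probabilities of this test sum to at least $0.9-o(1)$. For large $d$, the estimator must therefore have error at least $\Delta/4$ with probability at least $1/3$ under one of the priors. Both priors are supported on $\mathcal Y_\kappa$, so

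$$\mathcal E(n,d,\kappa)\ge\frac\Delta{12}\ge c\sqrt{\frac\kappa H}\,\min\left\{1,\frac{H\sqrt d}n\right\}.\qquad∎$$
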